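\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Hc}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Almost invariant projections]{Almost invariant projections for operators that are free with amalgamation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X,Y$ be bounded selfadjoint random variables in a tracial von Neumann algebra, free over an arbitrary von Neumann subalgebra $\B$. The invariant projections of $X+Y$ are known to come from those of $X$ and $Y$, once eigenvalues are replaced by linear relations over $\B$. We prove a stable form of this fact. The spectral mass of $X+Y$ in an interval of radius $\varepsilon<1$ is accounted for by projections that are invariant for $X$ and for $Y$ up to $\eta<1$, with an error of at most $50\log(4/\eta)/\log(1/\varepsilon)$. This error is of optimal order, already for commutative $\B$. It improves to a power of $\varepsilon$ if $\B$ is finite dimensional, or if the almost invariant projections of $X$ and $Y$ are uniformly too small to force an overlap.
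\end{abstract}
\maketitle

\section{Introduction}

Freeness with amalgamation \cite{V1995} governs many matrix models which lack unitary invariance, among them the permutation invariant models of Au, C\'ebron, Dahlqvist, Gabriel and Male \cite{ACDGM}. Their work led Belinschi \cite{Bel} to ask what an eigenvalue of $X+Y$ reveals about two operators $X,Y$ that are free over a commutative algebra. Here we ask the same question when $X+Y$ merely has spectral mass in a short interval, and we allow any algebra of amalgamation.

To be precise, let $(\A,\tau)$ be a tracial von Neumann algebra, $\B$ a unital von Neumann subalgebra, and $E\colon\A\to\B$ the trace-preserving conditional expectation. Let $X,Y\in\A$ be selfadjoint and free over $\B$, and let $p\ne0$ be the eigenprojection of $X+Y$ at $a\in\mathbb R$. For $\B=\mathbb C$, Bercovici and Voiculescu \cite[Theorem 7.4]{BV} found eigenprojections $p_1$ of $X$ and $p_2$ of $Y$ with $\tau(p)=\tau(p_1)+\tau(p_2)-1$. For commutative $\B$, the main theorem of \cite{Bel} produces a nontrivial kernel for an operator $c^{1/2}Xc^{1/2}-d$ with $c,d\in\B$, and likewise for $Y$. These kernels are tied to $E[p]$ by an inequality, which is an equality when $E[p]$ is invertible. Belinschi, Bercovici and Liu \cite{BBL} treated general $\B$ when $E[p]$ has closed range. Most recently, Mghirbi and Douglas \cite[Theorem 2.2]{MD} computed the trace of the intersection of any two projections that are free over $\B$. Applied to the graphs of $X$ and $a-Y$, their formula gives $\tau(p)$ in all cases. These results concern exact eigenvalues, and give no upper bound for the mass of an interval.

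Our main result, Theorem \ref{main}, provides such bounds. The role of an eigenvalue is played by a symmetric linear relation $r$ over $\B$, such as the graph of a selfadjoint element of $\B$. Let $k_\eta(X,r)$ be the largest trace of a projection on whose range $(\xi,X\xi)$ satisfies $r$ up to a relative error $\eta$. Put
$$
D_\eta(r)=k_\eta(X,r)+k_\eta(a-Y,r)-\tr r,\qquad \kappa(\eta)=\sup_rD_\eta(r),
$$
where $\tr r$ is the dimension of $r$. These numbers depend only on the separate $\B$-valued distributions of $X$ and $Y$. If $\nu(\varepsilon)$ is the mass of $[a-\varepsilon,a+\varepsilon]$ under the distribution of $X+Y$, we show that for all $\varepsilon,\eta\in(0,1)$
$$
\nu(\varepsilon)-50\,\frac{\log(4/\eta)}{\log(1/\varepsilon)}\ \le\ \kappa(\eta)\ \le\ \nu(4C\eta),
$$
where $C=1+\max(\|X\|,\|a-Y\|)^2$. The substance is in the first inequality, whose error term depends neither on $\B$ nor on $X,Y$. If moreover $D_\eta(r)\le-c\tr r$ for some $c\in(0,1]$ and all $r$, then $\nu(\varepsilon)\le7\varepsilon^{c/(20\log(4/\eta))}$. Examples with commutative $\B$ show that, as uniform bounds, both the logarithmic error and (for $c=1/6$) this exponent are optimal up to numerical factors. The known formula for $\tau(p)$ is a limiting case of the argument.

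Related work includes the description of atoms of rational functions in free variables \cite{ACSY}, and H\"older estimates for polynomials and matrix pencils under finite free Fisher information \cite{BM,MSY}. The rate $1/\log(1/\varepsilon)$ is familiar from the theorem of Craig and Simon on the density of states \cite{CS}, where it is also optimal \cite{GK}. We know of no earlier estimate of this kind for sums that are free over a general algebra.

\section{Analytic tools}

Throughout, $\tau$ is a faithful normal tracial state and $\A$ acts on $\Hc=L^2(\A,\tau)$. The algebra $M_2(\A)$ acts on $\Hc\oplus\Hc$ and carries the trace $\tr T=\tau(T_{11})+\tau(T_{22})$, so that $\tr1=2$. We apply $E$ to matrices entrywise, identify a projection with its range, and write $p^\perp=1-p$. Two standard facts will be used without comment.
\begin{itemize}
\item If $W\ge0$ and $pWp\le\theta p$ for a projection $p$, then $p\wedge1_{(\theta,\infty)}(W)=0$. Hence the trace of $p$ is at most that of $1_{[0,\theta]}(W)$.
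\item If a matrix over $\A$ is bounded below on a projection $p$, then the image of $p$ is a projection of the same trace.
\end{itemize}

Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. A \emph{symmetric relation} is a projection $r\in M_2(\B)$ with $rJr=0$. It is orthogonal to $JrJ^*$, so $\tr r\le1$. For $T=T^*\in\A$, let $\B\langle T\rangle$ be the von Neumann algebra generated by $\B$ and $T$, and let $P_T\in M_2(\B\langle T\rangle)$ be the graph $\{(\xi,T\xi)\colon\xi\in\Hc\}$. Selfadjointness gives $JP_TJ^*=P_T^\perp$, and therefore
\begin{equation}\label{lag}
J=P_TJP_T^\perp+P_T^\perp JP_T.
\end{equation}

Given $0\le\eta<1$, call a projection $p\in\A$ \emph{$(r,\eta)$-invariant} for $T$ if
$$
\|r^\perp(\xi,T\xi)\|\le\eta\|(\xi,T\xi)\|,\qquad\xi\in p\Hc.
$$
For $r=P_b$ with $b=b^*\in\B$ and $\eta=0$, this says that $Tp=bp$. Let $k_\eta(T,r)$ be the largest value of $\tau(p)$ for such $p$. Equivalently,
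$$
k_\eta(T,r)=\max\{\tr e\colon e\le P_T\text{ a projection},\ \|r^\perp e\|\le\eta\}.
$$
The maximum is attained at the spectral projection for $[0,\eta^2]$ of $P_Tr^\perp P_T$, viewed as an operator on $P_T$. In particular, an optimal $p$ can be found in $\B\langle T\rangle$.

An almost symmetric projection is close to a symmetric relation.

\begin{lemma}\label{round}
Let $q\in M_2(\B)$ be a projection with $\|qJq\|\le\rho<1$. There is a symmetric relation $r$ such that $\tr r=\tr q$ and $\|r^\perp q\|\le\rho$.
\end{lemma}

\begin{proof}
Put $q'=JqJ^*$, so that $\|q'q\|\le\rho$, and let $r=1_{(0,\infty)}(q-q')$. Conjugation by $J$ changes the sign of $q-q'$. Thus $r\perp JrJ^*$, and $r$ is symmetric. Since $q-q'\le r$, every $v\in q$ satisfies $\|rv\|^2\ge(1-\rho^2)\|v\|^2$. This gives $\|r^\perp q\|\le\rho$ and $q\wedge r^\perp=0$. The quadratic form of $q-q'$ is positive on nonzero vectors of $r$ and nonpositive on $q^\perp$, so $r\wedge q^\perp=0$ as well. Hence $\tr r=\tr q$.
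\end{proof}

We recall the subordination theorem \cite{V2000,BMS}, in the form stated in \cite[Section 2]{Bel}. Let $A_1,A_2$ be selfadjoint elements of a tracial von Neumann algebra, free over a von Neumann subalgebra $\mathcal D$. Let $E$ and $E_j$ be the trace-preserving expectations onto $\mathcal D$ and $\mathcal D\langle A_j\rangle$. For each $b\in\mathcal D$ with positive invertible imaginary part there are $\omega_1(b),\omega_2(b)\in\mathcal D$ such that
\begin{align}
E_j\left[(b-A_1-A_2)^{-1}\right]&=(\omega_j(b)-A_j)^{-1},\qquad j=1,2,\label{sub1}\\
\omega_1(b)+\omega_2(b)&=b+E\left[(b-A_1-A_2)^{-1}\right]^{-1}.\label{sub2}
\end{align}

We apply this theorem to the graphs of our operators, at a point outside the spectrum. Let $X,Y\in\A$ be selfadjoint and free over $\B$, let $a\in\mathbb R$ and $t>0$, and set
$$
P=P_X,\qquad Q=P_{a-Y},\qquad A_1=tP^\perp,\qquad A_2=tQ^\perp.
$$
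Freeness passes to matrix amplifications, so $A_1,A_2$ are free over $\mathcal D=M_2(\B)$. Define
\begin{equation}\label{KG}
K=(1+A_1+A_2)^{-1},\qquad K_j=E_j[K],\qquad G=E[K].
\end{equation}
These are positive invertible contractions. For $\lambda>0$ let $f_\lambda(x)=\lambda x/(1+\lambda x)$. One may think of $\tr f_\lambda(\cdot)$ as a rank which ignores the spectrum below $1/\lambda$. The following inequality is the basis of all our estimates.

\begin{lemma}\label{key}
For every $\lambda>0$,
$$
\tr f_\lambda(K_1)+\tr f_\lambda(K_2)-\tr f_\lambda(G)\ \ge\ \tr G-\frac2\lambda.
$$
\end{lemma}

\begin{proof}
Take $b=-1+iy$ and let $y\searrow0$. By \eqref{sub1}, $-\omega_j(b)$ converges in norm to $h_j:=K_j^{-1}-A_j$, which therefore belongs to $M_2(\B)$. By \eqref{sub2},
\begin{equation}\label{hsum}
h_1+h_2=1+G^{-1}.
\end{equation}
Applying $E_j$ to $K\le(1+A_j)^{-1}$ gives $K_j\le(1+A_j)^{-1}$, so $h_j\ge1$.

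Let $R_j=(\lambda+h_j+A_j)^{-1}$. Then $R_j\le K_j$ and $\lambda R_j=f_\lambda(K_j)=1-(1+\lambda K_j)^{-1}$. The inequality $E[Z^{-1}]\ge E[Z]^{-1}$, valid for positive invertible $Z$ \cite{Choi}, yields $E[R_j]\le G(1+\lambda G)^{-1}$. In other words, $E[K_j-R_j]\ge Gf_\lambda(G)$. As $A_j$ and $h_j$ are positive,
$$
\tr f_\lambda(K_j)=\tr\big((h_j+A_j)(K_j-R_j)\big)\ge\tr\big(h_jE[K_j-R_j]\big)\ge\tr\big(h_jGf_\lambda(G)\big).
$$
Summing over $j$ and using \eqref{hsum}, we obtain
$$
\tr f_\lambda(K_1)+\tr f_\lambda(K_2)\ge\tr f_\lambda(G)+\tr\big(Gf_\lambda(G)\big).
$$
Finally, $xf_\lambda(x)\ge x-1/\lambda$ for $x\ge0$.
\end{proof}

The next lemma shows that the upper spectral projections of $G$ are almost symmetric. It uses a splitting of the free product Hilbert space familiar from the $K$-theory of groups acting on trees \cite{JV}.

\begin{lemma}\label{iso}
We have $\|G^{1/2}JG^{1/2}\|\le\sqrt{2/t}$.
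\end{lemma}

\begin{proof}
Consider alternating products of $E$-centered elements of $\B\langle X\rangle$ and $\B\langle Y\rangle$. Let $\Hc_1\subseteq\Hc$ be the closed span of those whose rightmost factor lies in $\B\langle X\rangle$. By freeness, $\Hc_1\perp L^2(\B)$. Left multiplication by $\B\langle X\rangle$ preserves $L^2(\B)\oplus\Hc_1$, and left multiplication by $\B\langle Y\rangle$ preserves $\Hc_1$. Let $\Pi_1$ and $\Pi_2$ be the respective projections, acting on each coordinate of $\Hc\oplus\Hc$. Then $\Pi_1$ commutes with $P$, $\Pi_2$ commutes with $Q$, both commute with $J$, and $\Pi_1-\Pi_2$ projects onto $L^2(\B)\oplus L^2(\B)$.

Take $v,v'$ in the latter space and put $\xi=Kv$, $\zeta=Kv'$. Since $(\Pi_1-\Pi_2)\xi=Gv$, and similarly for $\zeta$,
$$
\langle JGv,Gv'\rangle=\langle\Pi_1J\xi,\zeta\rangle-\langle\Pi_2J\xi,\zeta\rangle.
$$
By \eqref{lag}, the first term on the right has modulus at most $\|P^\perp\xi\|\|\zeta\|+\|\xi\|\|P^\perp\zeta\|$. The second obeys the same bound with $Q$ in place of $P$. Write $n(\xi)=(\|P^\perp\xi\|^2+\|Q^\perp\xi\|^2)^{1/2}$. Then $\|\xi\|^2+t\,n(\xi)^2=\langle K^{-1}\xi,\xi\rangle=\langle Gv,v\rangle$, and the Cauchy--Schwarz inequality gives
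$$
|\langle JGv,Gv'\rangle|\le\sqrt2\,\big(n(\xi)\|\zeta\|+\|\xi\|n(\zeta)\big)\le\sqrt{2/t}\,\|G^{1/2}v\|\,\|G^{1/2}v'\|.
$$
The claim follows because $G$ is invertible in $M_2(\B)$.
\end{proof}

\section{Almost invariant projections}

We continue to assume that $X,Y\in\A$ are selfadjoint and free over $\B$, and we fix $a\in\mathbb R$. As in the introduction,
\begin{gather*}
\nu(\varepsilon)=\tau\big(1_{[a-\varepsilon,a+\varepsilon]}(X+Y)\big),\\
D_\eta(r)=k_\eta(X,r)+k_\eta(a-Y,r)-\tr r,\qquad\kappa(\eta)=\sup_rD_\eta(r),
\end{gather*}
where $r$ runs over the symmetric relations. The choice $r=0$ shows that $\kappa(\eta)\ge0$.

\begin{remark}
If $\B=\mathbb C$, the nonzero symmetric relations are the vertical axis and the graphs $P_b$, $b\in\mathbb R$. In terms of the distributions of $X$ and $Y$, we have $D_0(P_b)=\mu_X(\{b\})+\mu_Y(\{a-b\})-1$, which is the quantity appearing in \cite{BV}. The kernels in \cite{Bel} are described by relations too. Indeed, if $\B$ is commutative, $c\ge0$ and $d=d^*$ lie in $\B$, and $c^{1/2}Xc^{1/2}\zeta=d\zeta$, then $\xi=c^{1/2}\zeta$ satisfies $cX\xi=d\xi$.
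\end{remark}

Our relations come from the spectral projections of the operator $G$ in \eqref{KG}. Fix $\eta\in(0,1)$ and put
$$
\sigma=\frac{\eta^2}{16},\qquad
\varphi(x)=\begin{cases}x,&0<x<1,\\(1+\sigma x)^{-1},&x\ge1.\end{cases}
$$

\begin{lemma}\label{level}
Let $0<s\le\eta\sqrt t/6$ and $q=1_{[1,\infty)}(sG)$. There is a symmetric relation $r$ with $\tr r=\tr q$ and
$$
\tr G\le D_\eta(r)+\tr\varphi(sG)+\frac2{\sigma s}+\frac st.
$$
\end{lemma}

\begin{proof}
Since $\|G^{-1/2}q\|^2\le s$, Lemma \ref{iso} gives $\|qJq\|\le s\sqrt{2/t}\le\eta/4$. Lemma \ref{round} provides a symmetric relation $r$ with $\tr r=\tr q$ and $\|r^\perp q\|\le\eta/4$.

Let $W=P^\perp+q^\perp$ and $e=1_{[0,2\sigma]}(W)$. For $v\in e$ we have $\|P^\perp v\|+\|q^\perp v\|\le\frac\eta2\|v\|$ and $\|Pv\|^2\ge\frac78\|v\|^2$. Consequently
$$
\|r^\perp Pv\|\le\|P^\perp v\|+\|q^\perp v\|+\|r^\perp qv\|\le\tfrac34\eta\|v\|\le\eta\|Pv\|.
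$$
The image of $e$ under $P$ thus competes in the definition of $k_\eta(X,r)$, and $\tr e\le k_\eta(X,r)$.

Take $\lambda=\sigma s$. We have $1\le e+W/(2\sigma)$, while $f_\lambda(K_1)$ is positive and dominated by both $1$ and $\lambda K_1$. As $E_1[W]=W$, it follows that
$$
\tr f_\lambda(K_1)\le\tr e+\frac s2\tr(WK_1)\le k_\eta(X,r)+\frac s2\tr(P^\perp K)+\frac s2\tr(q^\perp G).
$$
The same holds with $K_2,a-Y,Q$ in place of $K_1,X,P$. Add the two inequalities, and note that $t\tr((P^\perp+Q^\perp)K)=\tr(1-K)\le2$. Lemma \ref{key} now gives
$$
\tr G\le D_\eta(r)+\tr\big(q-f_\lambda(G)+sq^\perp G\big)+\frac2\lambda+\frac st.
$$
By functional calculus, $q-f_\lambda(G)+sq^\perp G\le q(1+\lambda G)^{-1}+sq^\perp G=\varphi(sG)$.
\end{proof}

The term $\tr\varphi(sG)$ sees essentially only the spectrum of $G$ near $1/s$, so it is small for most $s$. Averaging over levels in this way is the device behind Cheeger's inequality and Connes' trick \cite{Connes}. It leads to our main result.

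\begin{theorem}\label{main}
Let $X,Y$ be selfadjoint elements of a tracial von Neumann algebra $(\A,\tau)$ which are free over the von Neumann subalgebra $\B$. Let $a\in\mathbb R$ and $\varepsilon,\eta\in(0,1)$. Then:
\begin{enumerate}
\item $\kappa(\eta)\le\nu(4C\eta)$, where $C=1+\max(\|X\|,\|a-Y\|)^2$. This holds also for $\eta=0$, and does not require freeness.
\item $\displaystyle\nu(\varepsilon)\le\kappa(\eta)+50\,\frac{\log(4/\eta)}{\log(1/\varepsilon)}$.
\item If $c\in(0,1]$ and $D_\eta(r)\le-c\tr r$ for every symmetric relation $r$, then
$$
\nu(\varepsilon)\le7\varepsilon^\beta,\qquad\beta=\frac{c}{20\log(4/\eta)}.
$$
\item If $\B$ is isomorphic to a $*$-subalgebra of $M_N(\mathbb C)$, then
$$
\nu(\varepsilon)\le\kappa(\eta)+35\,\eta^{-2}\varepsilon^{1/(20N+10)}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (1). Fix $r$, and let $e_1\le P$ and $e_2\le Q$ attain $k_\eta(X,r)$ and $k_\eta(a-Y,r)$. For $z\in e_j$ we have $\|rz\|\ge\sqrt{1-\eta^2}\|z\|$. The images of $e_1,e_2$ under $r$ are therefore subprojections of $r$ with traces $\tr e_1,\tr e_2$, and their intersection $e$ satisfies $D_\eta(r)\le\tr e\le1$.

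Let $0\ne v=(\xi,\zeta)\in e$, and write $v=rz$ with $z\in e_1$. Then
$$
\|Pv\|\ge\frac{\langle v,z\rangle}{\|z\|}=\frac{\|v\|^2}{\|z\|}\ge\sqrt{1-\eta^2}\,\|v\|,
$$
so $\|P^\perp v\|\le\eta\|v\|$. The row $(-X\ \ 1)$ vanishes on $P$ and has norm at most $\sqrt C$. Arguing in the same way for $Q$, we obtain
$$
\|\zeta-X\xi\|\le\sqrt C\eta\|v\|,\qquad\|\zeta-(a-Y)\xi\|\le\sqrt C\eta\|v\|.
$$
If $\sqrt C\eta\le1/2$, then $\|v\|\le\sqrt C\|\xi\|+\|v\|/2$. So $v\mapsto\xi$ is bounded below on $e$, and $\|(X+Y-a)\xi\|\le4C\eta\|\xi\|$. This gives $\tr e\le\nu(4C\eta)$. If $\sqrt C\eta>1/2$, then $4C\eta\ge\|X+Y-a\|$ and $\nu(4C\eta)=1$. Item (1) follows.

For the other items, put $\Lambda=\log(1/\varepsilon)$ and $M=\log(4/\eta)$, so that $M\ge\log4$ and $\sigma=e^{-2M}$. If $\Lambda<20M$, the right-hand sides in (2)--(4) exceed $1$. We may thus assume that $\Lambda\ge20M$. Choose $t=1/\varepsilon$ in \eqref{KG}.

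Let $\tilde p\le P$ be the image of $1_{[a-\varepsilon,a+\varepsilon]}(X+Y)$ under $\xi\mapsto(\xi,X\xi)$. Comparing $(\xi,X\xi)$ with $(\xi,(a-Y)\xi)$ shows that $\|Q^\perp\tilde p\|\le\varepsilon$. Since $K\ge1-A_1-A_2$,
\begin{equation}\label{mass}
\tr G=\tr K\ge\tr(\tilde pK\tilde p)\ge(1-t\varepsilon^2)\nu(\varepsilon)\ge\nu(\varepsilon)-\varepsilon.
\end{equation}
Set $\ell=\Lambda/5$, and consider $s=e^{\ell+y}$ with $y\in[0,\ell]$. Then $s\le e^{-\Lambda/10}\sqrt t\le\sigma\sqrt t$, so Lemma \ref{level} applies. Moreover,
\begin{equation}\label{small}
\frac2{\sigma s}+\frac st+\varepsilon\le2\varepsilon^{1/10}+\varepsilon^{3/5}+\varepsilon\le3\varepsilon^{1/10}.
\end{equation}
Let $\mathfrak m$ be the distribution of $-\log G-\ell$ with respect to $\tr$, a measure of total mass $2$, and let $\Phi(z)=\varphi(e^z)$. The projection $q$ of Lemma \ref{level} has trace $\mathfrak m((-\infty,y])$.

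Suppose that $D_\eta(r)\le\kappa_0-c\tr r$ for every $r$. We take $(\kappa_0,c)=(\kappa(\eta),0)$ in (2) and (4), and $\kappa_0=0$ in (3). With $\delta=\nu(\varepsilon)-\kappa_0-3\varepsilon^{1/10}$, Lemma \ref{level} and \eqref{mass}, \eqref{small} give
\begin{equation}\label{master}
\delta+c\,\mathfrak m((-\infty,y])\le\int_{\mathbb R}\Phi(y-x)\,{\rm d}\mathfrak m(x),\qquad0\le y\le\ell.
\end{equation}
We shall also need that, for $0\le\alpha\le1/2$,
\begin{equation}\label{int}
\int_{\mathbb R}\Phi(z)e^{-\alpha z}\,{\rm d}z\le\frac1{1-\alpha}+\log\left(1+\frac1\sigma\right)\le2+2M+\frac1{16}\le4M.
\end{equation}

To prove (2), integrate \eqref{master} over $[0,\ell]$. By \eqref{int}, $\delta\ell\le8M$, that is, $\delta\le40M/\Lambda$. It remains to note that $3e^{-\Lambda/10}\le30/(e\Lambda)\le10M/\Lambda$.

To prove (3), let $\alpha=c/(4M)$, and integrate \eqref{master} over $[0,\ell]$ against $e^{-\alpha y}$. Writing $x'$ for the point of $[0,\ell]$ nearest to $x$, we get
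$$
\delta\,\frac{1-e^{-\alpha\ell}}\alpha\le\int_{\mathbb R}\left[\int_0^\ell\Phi(y-x)e^{-\alpha y}\,{\rm d}y-c\int_{x'}^\ell e^{-\alpha y}\,{\rm d}y\right]{\rm d}\mathfrak m(x).
$$
The first term in the bracket is at most $4Me^{-\alpha x'}$. For $x\ge0$ this follows from \eqref{int} and $x\ge x'$. For $x<0$ it follows from $e^{-\alpha y}\le1$ and \eqref{int} with exponent zero. The subtracted term equals $4M(e^{-\alpha x'}-e^{-\alpha\ell})$. Hence the bracket is at most $4Me^{-\alpha\ell}$. Since $\alpha\ell=\beta\Lambda\ge c$ and $1-e^{-c}\ge c/2$,
$$
\delta\le\frac{2c\,e^{-\alpha\ell}}{1-e^{-\alpha\ell}}\le4\varepsilon^\beta.
$$
As $\beta\le1/10$, we conclude that $\nu(\varepsilon)\le7\varepsilon^\beta$.

In (4), the measure $\mathfrak m$ is supported on at most $2N$ points. Some $y\in[0,\ell]$ lies at distance at least $\ell/(4N+2)$ from all of them. Since $\Phi(z)\le\sigma^{-1}e^{-|z|}$, inequality \eqref{master} at this $y$ gives $\delta\le32\eta^{-2}\varepsilon^{1/(20N+10)}$, which implies (4).
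\end{proof}

\begin{remark}
Items (1) and (2) give $\nu(0)=\lim_{\eta\searrow0}\kappa(\eta)$. The exact formula $\nu(0)=\max_rD_0(r)$, which is essentially \cite[Theorem 2.2]{MD} for the graphs $P,Q$, is the case $t=\lambda=\infty$ of Lemma \ref{key}. Indeed, as $t\to\infty$, $K$ converges strongly to $e=P\wedge Q$, whose trace is $\nu(0)$. By Lemma \ref{iso}, $r=\supp E[e]$ is a symmetric relation. Since $e\le r$, we have $E_1[e]\le P\wedge r$ and $E_2[e]\le Q\wedge r$. Letting $t\to\infty$ and then $\lambda\to\infty$ in Lemma \ref{key} gives $D_0(r)\ge\nu(0)$, and (1) gives equality.
\end{remark}

Item (3) also yields a regularity criterion that can be checked on each summand separately.

\begin{corollary}
Let $X,Y$ be as in Theorem \ref{main}. Assume that there are $\eta\in(0,1)$ and $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2<1$ such that $k_\eta(X,r)\le\theta_1\tr r$ and $k_\eta(Y,r)\le\theta_2\tr r$ for every symmetric relation $r$. Then the distribution function of $X+Y$ is H\"older continuous on $\mathbb R$.
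\end{corollary}

\begin{proof}
It suffices to consider intervals with center $a$ satisfying $|a|\le\|X+Y\|$. The matrix $g=\left(\begin{smallmatrix}1&0\\a&-1\end{smallmatrix}\right)$ maps the graph of $a-Y$ onto that of $Y$, and satisfies $g^2=1$, $g^*Jg=-J$ and $\|g\|\le1+|a|$. It therefore maps each symmetric relation $r$ onto a symmetric relation $r'$ of the same trace. With $\eta'=\eta(1+\|X+Y\|)^{-2}$ we have $k_{\eta'}(a-Y,r)\le k_\eta(Y,r')$. Thus Theorem \ref{main}(3) applies with $\eta'$ and $c=1-\theta_1-\theta_2$, uniformly in $a$.
\end{proof}

\section{Optimality over the diagonal}

We finish by showing that the rates in Theorem \ref{main}(2) and (3) cannot be improved, beyond numerical factors, even in the commutative setting of \cite{Bel}. The operators below depend on $\varepsilon$ and $\eta$, so this is a statement about bounds that are uniform in $X$ and $Y$.

\begin{proposition}
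Let $0<\varepsilon\le\eta\le10^{-5}$ and $a=0$. Each of the following holds for some selfadjoint $X,Y$ of norm at most $2$ which are free over a commutative algebra $\B$:
\begin{enumerate}
\item $\kappa(\eta)=0$ and $\displaystyle\nu(\varepsilon)\ge\frac{\log(1/\eta)}{7\log(1/\varepsilon)}$;
\item $D_\eta(r)\le-\frac16\tr r$ for every symmetric relation $r$, and $\nu(\varepsilon)\ge\varepsilon^{5/\log(1/\eta)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $n=2$ for (1) and $n=3$ for (2). Take a free, measure-preserving action of $\Gamma=\langle u\rangle*\langle v\rangle=\mathbb Z_2*\mathbb Z_n$ on a standard probability space $(\Omega,\mathbb P)$. Put $\B=L^\infty(\Omega)$ and $\A=\B\rtimes\Gamma$. The subalgebras $\B\rtimes\langle u\rangle$ and $\B\rtimes\langle v\rangle$ are free over $\B$. With $w=20\eta$, define
$$
X=V+wu,\qquad Y=\begin{cases}wv,&n=2,\\iw(v-v^*),&n=3,\end{cases}
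$$
where $V=V^*\in\B$, $\|V\|\le1$, will be chosen later. We claim that, for any such $V$ and every symmetric relation $r$,
\begin{equation}\label{local}
k_\eta(X,r)\le\tfrac12\tr r,\qquad k_\eta(-Y,r)\le\tfrac1n\tr r.
\end{equation}
This gives the assertions about $\kappa$ and $D_\eta$.

The relation $r$ is a measurable field of subspaces $r_\omega\subseteq\mathbb C^2$, and $\tr r=\int\dim r_\omega\,{\rm d}\mathbb P$. Let $(T,F)$ be $(X,\langle u\rangle)$ or $(-Y,\langle v\rangle)$. Then $T$ is a field of $|F|\times|F|$ matrices indexed by the $F$-orbits $O$. The spectral projection attaining $k_\eta(T,r)$ is a field of spaces $L_O$ of vectors $z=(\xi_\omega,(T\xi)_\omega)_{\omega\in O}$ with $\|r^\perp z\|\le\eta\|z\|$, and
$$
k_\eta(T,r)=\frac1{|F|}\int_\Omega\dim L_{F\omega}\,{\rm d}\mathbb P(\omega).
$$
So \eqref{local} follows if $z\mapsto r_\omega z_\omega$ is injective on $L_O$ for each $\omega\in O$.

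Suppose that it is not. Label the points of $O$ cyclically, with $\omega$ labeled $0$, and take $z\in L_O$ with $r_0z_0=0$ and $\|\xi\|=1$. Then $\|z\|\le2$ and $\|z_0\|\le2\eta$, so $|\xi_0|\le2\eta$ and $|(T\xi)_0|\le2\eta$. If $|F|=2$, this forces $|\xi_1|\le4\eta/w=1/5$, contradicting $\|\xi\|=1$. If $|F|=3$, it forces $|\xi_1-\xi_2|\le1/10$. In that case $r_1Jr_1=0$ gives
$$
2w\left|\Re\big(\overline{\xi_1}(\xi_2-\xi_0)\big)\right|=|\langle Jz_1,z_1\rangle|\le2\|z_1\|\|r_1^\perp z_1\|\le8\eta.
$$
Hence $|\xi_1|^2\le\frac15+\frac1{10}+2\eta<\frac13$. In the same way $|\xi_2|^2<\frac13$, which again contradicts $\|\xi\|=1$. This proves \eqref{local}.

It remains to choose $V$. Let $\rho=\log(1/\varepsilon)/\log(1/\eta)\ge1$ and $m=\lceil2\rho\rceil\le3\rho$. Let $B_m$ be the ball of radius $m$ in $\Gamma$ for the generators $u,v^{\pm1}$. Choose a measurable set $S\subseteq\Omega$, maximal up to null sets, such that $gS\cap S=\emptyset$ for all $g\in B_m\setminus\{1\}$. Since the action is free, maximality implies that $B_mS$ has full measure. Thus $\mathbb P(S)\ge1/|B_m|$.

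Put $Z=wu+Y$ and $R=\sum_{k=0}^{m-1}(-Z)^k$. Then $\|Z\|\le60\eta$, $R=R^*$ and $\|R-1\|\le1/2$. Since $R$ is a linear combination of elements of $B_m$, we have $1_SR1_S=\tau(R)1_S$. Set $V=1-\tau(R)^{-1}1_S$. Then $\|V\|\le1$ and
$$
(X+Y)R1_S=(1+Z)R1_S-1_S=-(-Z)^m1_S.
$$
The range of $R1_S$ has trace $\mathbb P(S)$, and on it $X+Y$ has norm at most $2(60\eta)^m\le\eta^{m/2}\le\varepsilon$. Therefore $\nu(\varepsilon)\ge1/|B_m|$. For $n=2$ we have $|B_m|=2m+1\le7\rho$, and for $n=3$ we have $|B_m|\le4^m\le e^{5\rho}$. These are the stated bounds.
\end{proof}

In the first example the spectral mass of $X+Y$ comes from states that decay across many alternations between $X$ and $Y$. The quantity $\kappa(\eta)$ does not detect such states. Theorem \ref{main} says that, up to a numerical factor, no algebra of amalgamation can hide more mass than this example does.

\end{document}
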